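\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\ls}{\mathrm{ls}}

\title{Decomposition with Monotone B-splines:\\ A Short Proof of the MSE Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression curve can be fitted by an increasing spline plus a decreasing spline, with a penalty on their difference. Wang, Fan, Zhao and Liu introduced this estimator. Their main guarantee says that it can have smaller mean squared error than least squares, provided that the fit is monotone and either has no ties or the noise exceeds a threshold. We give a short proof of the same conclusion for every regression function and every positive noise level. The proof uses one convexity inequality, Jensen's inequality and Fatou's lemma, and it needs no formula for the estimator. We also give brief derivations of their solution formulas and of their comparison with smoothing splines.
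\end{abstract}

\noindent\textit{Keywords:} Monotone B-splines; Convex Penalty; Mean Squared Error; Shrinkage.

\section{Introduction}

Consider responses $y_i=f(x_i)+\varepsilon_i$ at design points $x_1\le\dots\le x_n$, where $x_1<x_n$. One way to estimate $f$ is to fit an increasing and a decreasing component and add them. (Throughout, ``increasing'' and ``decreasing'' allow ties.) \citet{chipman} used this idea with Bayesian regression trees. \citet{wang}, hereafter WFZL, developed it for B-splines and added a penalty on the discrepancy between the components.

The main guarantee of WFZL is their Proposition~4, which compares the mean squared error (MSE) of this estimator with that of least squares. Their proof solves the Karush--Kuhn--Tucker equations for each pattern of ties, expands the bias and the variance by conditioning on that pattern, and solves two quadratic inequalities. It applies to monotone fits, and WFZL ask for an extension to general functions.

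Our proof avoids all of these steps. The discrepancy penalty is a convex function $h$ of the fitted vector. Let $\hat\by_\mu$ be the fit with penalty parameter $\mu$, and let $z$ be the least squares fit. Convexity gives
\[
\MSE(z)-\MSE(\hat\by_\mu)\ \ge\ \mu\,\{\E h(\hat\by_\mu)-h(\E z)\}.
\]
As $\mu\downarrow0$ we have $\hat\by_\mu\to z$, and $\E h(z)>h(\E z)$ by Jensen's inequality. Hence the right side is positive for small $\mu$.

The principle that a little shrinkage improves on least squares is old. \citet{hoerl} proved it for ridge regression. \citet{huang} gave a version for the lasso, whose proof was corrected by \citet{rosset}. The convexity inequality that we use is also standard; see \citet[Lemma~1]{bellec} for an equivalent form. A link between two-component monotone fits and a convex penalty on their sum, in that case total variation, appears in \citet[Section~4.3]{fang}. Our contribution is the short argument that puts these ideas together for the estimator of WFZL. It invokes no result from any of these papers.

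Section~\ref{sec:cs} treats cubic splines and states the main result, Proposition~\ref{p:mse}. Section~\ref{sec:ss} treats smoothing splines, and Section~\ref{sec:disc} notes the limitations. Our six propositions are numbered to match those of WFZL. Appendices~\ref{a:pen} and~\ref{a:mse} contain the entire proof of the main result, and the later appendices prove the companion results.

\section{Decomposition with Cubic Splines}\label{sec:cs}

Let $B_1,\dots,B_J$ be a cubic B-spline basis on an interval containing the design points. Put $\bB_{ij}=B_j(x_i)$, and let $S$ be the column space of $\bB$. We use three standard facts \citep{deboor}: $\bB\one_J=\one_n$; the space $S$ contains $(x_1,\dots,x_n)$; and $\bB\beta$ is increasing whenever $\beta$ is. As in WFZL, $\bB$ has full column rank in this section.

Let $\Upsilon$ be the cone of pairs $(\gamma^u,\gamma^d)\in\R^J\times\R^J$ with $\gamma^u$ increasing and $\gamma^d$ decreasing. The \emph{monotone decomposition} $(\hat\gamma^u,\hat\gamma^d)$ with parameter $\mu\ge0$ solves
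\begin{equation}\label{eq:cs}
\min_{(\gamma^u,\gamma^d)\in\Upsilon}\ \|\by-\bB(\gamma^u+\gamma^d)\|^2+\mu\|\bB(\gamma^u-\gamma^d)\|^2 ,
\end{equation}
which is problem (8) of WFZL. Solving it amounts to projecting $(\by,0)$ onto a polyhedral cone in $\R^{2n}$. A solution therefore exists, and the fit $\hat\by_\mu=\bB(\hat\gamma^u+\hat\gamma^d)$ is unique and continuous in $\by$. We write $z=\hat\by^{\ls}$ for the orthogonal projection of $\by$ onto $S$, and $\bar y$ for the average response.

\subsection{General Functions}

For $v\in S$, let $h(v)$ be the least discrepancy needed to represent $v$:
\[
h(v)=\inf\bigl\{\|\bB(\gamma^u-\gamma^d)\|^2:\ (\gamma^u,\gamma^d)\in\Upsilon,\ \bB(\gamma^u+\gamma^d)=v\bigr\}.
\]

\begin{proposition}\label{p:pen}
The function $h$ is finite, nonnegative, convex and nonconstant on $S$. The fit $\hat\by_\mu$ minimizes $\|z-v\|^2+\mu h(v)$ over $v\in S$. In particular, $\hat\by_0=z$.
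\end{proposition}

This is all that the main result needs. The next two propositions describe the components themselves.

\begin{proposition}\label{p:gen}
Let $\mu>0$, and let $(\hat\gamma^u,\hat\gamma^d)$ solve \eqref{eq:cs}, or \eqref{eq:ss} below. Put $\hat\beta=\hat\gamma^u+\hat\gamma^d$.
\begin{enumerate}[label=(\roman*)]
\item For every $j<J$,
\[
\hat\gamma^u_{j+1}-\hat\gamma^u_j=\max(\hat\beta_{j+1}-\hat\beta_j,0),\qquad
\hat\gamma^d_{j+1}-\hat\gamma^d_j=\min(\hat\beta_{j+1}-\hat\beta_j,0).
\]
Thus at every position at least one component has a tie.
\item The vectors $\bB\hat\gamma^u$ and $\bB\hat\gamma^d$ both have average $\bar y/2$.
\end{enumerate}
\end{proposition}

In other words, the components form the Jordan decomposition of $\hat\beta$, normalized to have equal means.

\subsection{Monotone Functions}

Split $\{1,\dots,J\}$ into the $g$ maximal blocks on which $\hat\gamma^u$ is constant. Let $\bG$ be the $g\times J$ matrix whose rows are the indicators of these blocks, so that $\bG=\bI$ when $\hat\gamma^u$ has no ties. Put
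\[
k=\frac1{1+\mu},\qquad c=\frac{\bar y}{2}.
\]

\begin{proposition}\label{p:mono}
Let $\mu>0$. If the solution of \eqref{eq:cs} has an increasing sum $\hat\gamma^u+\hat\gamma^d$, then
\[
\hat\gamma^d=c\one,\qquad
\hat\gamma^u=k\,\bG^T(\bG\bB^T\bB\bG^T)^{-1}\bG\bB^T\by+\frac{\mu-1}{\mu+1}\,c\one .
\]
\end{proposition}

By Proposition~\ref{p:gen}(ii), $c$ equals the constant $\one^T\bB\hat\gamma^u/n$ used by WFZL.

\subsection{MSE Comparisons}

Let $\bff=(f(x_1),\dots,f(x_n))$. As in WFZL, the error of a fit $\hat\by$ is $\MSE(\hat\by)=\E\|\bff-\hat\by\|^2$, where $\by\sim N(\bff,\sigma^2\bI)$.

\begin{proposition}[Main result]\label{p:mse}
For every $\bff\in\R^n$ and every $\sigma>0$, there is $\mu_0>0$ such that
\[
\MSE(\hat\by_\mu)<\MSE(\hat\by^{\ls})\qquad\text{for all }0<\mu<\mu_0 .
\]
\end{proposition}

Proposition~4 of WFZL asserts this inequality for some $\mu$ under two hypotheses. The first is that $\hat\gamma^u+\hat\gamma^d$ is increasing. The second is that either $\bG\equiv\bI$, or $\sigma^2$ exceeds a threshold determined by $\bff$, $\bB$ and the distribution of $\bG$. Proposition~\ref{p:mse} has the same conclusion without these hypotheses, so it contains both cases. It also gives, for cubic splines, the extension to general functions that WFZL ask for. The vector $\bff$ need not lie in $S$.

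The original calculation treats $\by$ as having mean $\bff$ and covariance $\sigma^2\bI$ conditionally on $\bG$, although $\bG$ is a function of $\by$. That difficulty does not arise here, since the proof never refers to $\bG$.

\section{Decomposition with Smoothing Splines}\label{sec:ss}

Now take the basis on $[x_1,x_n]$ with knots at the distinct design points, and put $\bO_{jl}=\int B_j''B_l''$. For $\lambda>0$, problem (13) of WFZL is
\begin{equation}\label{eq:ss}
\min_{(\gamma^u,\gamma^d)\in\Upsilon}\ \|\by-\bB(\gamma^u+\gamma^d)\|^2+\mu\|\bB(\gamma^u-\gamma^d)\|^2
+\lambda(\gamma^u+\gamma^d)^T\bO(\gamma^u+\gamma^d).
\end{equation}
Here $\bB$ need not have full column rank. The null space of $\bO$ consists of the coefficient vectors of affine functions. Hence $\bO\one=0$, and $\bB^T\bB+\lambda\bO$ is positive definite because $x_1<x_n$.

\subsection{Monotone Functions}

\begin{proposition}\label{p:ssmono}
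Let $\mu>0$. If the solution of \eqref{eq:ss} has an increasing sum $\hat\gamma^u+\hat\gamma^d$, then, with $\bG$, $k$ and $c$ as before,
\[
\hat\gamma^d=c\one,\qquad
\hat\gamma^u=k\,\bG^T\{\bG(\bB^T\bB+k\lambda\bO)\bG^T\}^{-1}\bG\bB^T\by+\frac{\mu-1}{\mu+1}\,c\one .
\]
\end{proposition}

WFZL write the last term as $-c\,\bG^T\bM_+^{-1}\bM_-\one_g$, where $\bM_\pm=\bG\{(1\pm\mu)\bB^T\bB+\lambda\bO\}\bG^T$. The two forms agree, because $\bG^T\one_g=\one_J$ and $\bO\one_J=0$ give $\bM_-\one_g=\frac{1-\mu}{1+\mu}\bM_+\one_g$.

\subsection{MSE Comparisons}

The smoothing spline with parameter $\lambda_0$ has fit $\bQ\by$, where $\bQ=\bB(\bB^T\bB+\lambda_0\bO)^{-1}\bB^T$. Take $\lambda=\lambda_0/k$ and $\mu=1/k-1$ with $0<k<1$. WFZL compare the two methods under the hypothesis that $\hat\gamma^u+\hat\gamma^d$ is increasing with no ties. By Proposition~\ref{p:ssmono}, the fit is then
\begin{equation}\label{eq:shrink}
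\tilde\by_k=k\bQ\by+(1-k)\bar y\one .
\end{equation}
As in their proof, the hypothesis is taken to mean that the MSE is computed from this formula.

\begin{proposition}\label{p:ssmse}
There is $k\in(0,1)$ with $\MSE(\tilde\by_k)<\MSE(\bQ\by)$ if and only if
\begin{equation}\label{eq:thr}
\sigma^2>\frac{\bff^T\bQ(\bI-\bQ)\bff}{\tr(\bQ^2)-1}.
\end{equation}
\end{proposition}

Since $\bQ\one=\one$, the right side equals the threshold of WFZL,
\[
\frac{\bff^T\bQ(\bI-\one\one^T\bQ/n)(\bI-\bQ)\bff}{\tr\{(\bI-\one\one^T\bQ/n)\bQ^2\}} .
\]
The proof also applies to $\lambda_0=0$ when $\bB$ has full column rank. The threshold is then zero, so the no-ties formula for cubic splines also improves on least squares at every noise level.

\section{Discussions}\label{sec:disc}

The improvement over least squares comes from the convexity of the discrepancy penalty, whatever the shape of $f$. Two limitations remain.
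\begin{itemize}
\item As in WFZL, the tuning parameter may depend on $\bff$ and $\sigma$. Nothing is proved about its choice by cross-validation.
\item Proposition~\ref{p:ssmse}, like its original, concerns the no-ties formula \eqref{eq:shrink}. Under Gaussian noise the solution of \eqref{eq:ss} is not always increasing, and we do not claim the threshold \eqref{eq:thr} without that hypothesis. Proposition~\ref{p:mse} has no such restriction.
\end{itemize}

\appendix

\section{Proof of Proposition \ref{p:pen}}\label{a:pen}

\begin{proof}
Let $\rho=(1,2,\dots,J)$. For any $\beta\in\R^J$, the pair $(\beta+t\rho,-t\rho)$ lies in $\Upsilon$ when $t$ is large, so $0\le h<\infty$. A convex combination of decompositions of two vectors is a decomposition of the same combination of those vectors. Since the squared norm is convex, so is $h$.

Clearly $h(0)=0$. Suppose $v=u+d$ with $u$ increasing and $d$ decreasing, and put $w=u-d$. Then $|v_n-v_1|\le w_n-w_1\le\sqrt2\,\|w\|$. Thus $h(v)\ge(v_n-v_1)^2/2$, which is positive at $v=(x_1,\dots,x_n)$. So $h$ is not constant.

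Finally, in \eqref{eq:cs} minimize first over the pairs with a given fit $v\in S$, and use $\|\by-v\|^2=\|\by-z\|^2+\|z-v\|^2$.
\end{proof}

\section{Proof of Proposition \ref{p:mse}}\label{a:mse}

Recall that a finite convex function on a Euclidean space is continuous and has a supporting affine function at each point \citep[Corollary~10.1.1 and Theorem~23.4]{rock}.

\begin{proof}
Put $F(v)=\|z-v\|^2+\mu h(v)$. For $v\in S$ and $0<t<1$, Proposition~\ref{p:pen} gives
\[
F(\hat\by_\mu)\le F\bigl((1-t)\hat\by_\mu+tv\bigr)\le(1-t)F(\hat\by_\mu)+tF(v)-t(1-t)\|\hat\by_\mu-v\|^2 .
\]
Subtract $F(\hat\by_\mu)$, divide by $t$ and let $t\downarrow0$. Since $F(\hat\by_\mu)\ge\mu h(\hat\by_\mu)$, we obtain
\begin{equation}\label{eq:key}
\|\hat\by_\mu-v\|^2+\mu h(\hat\by_\mu)\le\|z-v\|^2+\mu h(v)\qquad(v\in S).
\end{equation}

First take $v=\theta:=\E z$, the projection of $\bff$ onto $S$. The right side of \eqref{eq:key} is then integrable. Every $s\in S$ satisfies $\|\bff-s\|^2=\|\bff-\theta\|^2+\|s-\theta\|^2$, so taking expectations gives
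\begin{equation}\label{eq:gain}
\MSE(\hat\by^{\ls})-\MSE(\hat\by_\mu)\ge\mu\,\{\E h(\hat\by_\mu)-h(\theta)\}.
\end{equation}

Next take $v=z$. This gives $\|\hat\by_\mu-z\|^2\le\mu h(z)$, so $\hat\by_\mu\to z$ as $\mu\downarrow0$. Since $h$ is continuous and nonnegative, Fatou's lemma yields
\[
\liminf_{\mu\downarrow0}\E h(\hat\by_\mu)\ge\E h(z).
\]

It remains to check that Jensen's inequality $\E h(z)\ge h(\theta)$ is strict. Let $\ell\le h$ be affine on $S$ with $\ell(\theta)=h(\theta)$. We have $h\ne\ell$, because a nonnegative affine function on a linear space is constant and $h$ is not. So $h>\ell$ on a nonempty open subset of $S$. As $z$ has a positive density on $S$, it follows that $\E h(z)>\E\ell(z)=h(\theta)$. Hence the right side of \eqref{eq:gain} is positive for all small $\mu>0$.
\end{proof}

\section{Proof of Proposition \ref{p:gen}}

The use of Chebyshev's sum inequality here is taken from WFZL, who apply it to monotone fits.

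\begin{proof}
Let $\tau\in\R^J$ have increments $|\hat\beta_{j+1}-\hat\beta_j|$, with its additive constant fixed by $\one^T\bB\tau=0$. A pair with sum $\hat\beta$ and difference $\tau+\delta$ lies in $\Upsilon$ exactly when $\delta$ is increasing. In that case $a=\bB\tau$ and $b=\bB\delta$ are increasing and $\one^Ta=0$, so
\[
2n\,a^Tb=\sum_{i,l}(a_i-a_l)(b_i-b_l)\ge0,
\qquad\text{whence}\qquad
\|\bB(\tau+\delta)\|^2\ge\|\bB\tau\|^2+\|\bB\delta\|^2 .
\]
The other terms of the objective depend only on $\hat\beta$, so the solution has $\bB\delta=0$. This forces $\delta=0$. In Section~\ref{sec:cs} the reason is that $\bB$ has full column rank. In Section~\ref{sec:ss} it is that an increasing spline vanishing at $x_1$ and $x_n$ vanishes identically. Therefore $\hat\gamma^u=(\hat\beta+\tau)/2$ and $\hat\gamma^d=(\hat\beta-\tau)/2$. This proves (i) and shows that the two averages in (ii) are equal.

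Adding the same constant to both components changes only the residual sum of squares. The residuals must therefore sum to zero, which gives (ii).
\end{proof}

\section{Proof of Propositions \ref{p:mono} and \ref{p:ssmono}}

\begin{proof}
Set $\lambda=0$ for Proposition~\ref{p:mono}. Since the sum is increasing, Proposition~\ref{p:gen} gives $\hat\gamma^d=c\one$. For all small $a\in\R^g$ the vector $\hat\gamma^u+\bG^Ta$ is increasing, so the gradient of the objective in $a$ vanishes at $a=0$:
\[
\bG\bigl\{(\bB^T\bB+\lambda\bO)(\hat\gamma^u+c\one)+\mu\bB^T\bB(\hat\gamma^u-c\one)-\bB^T\by\bigr\}=0 .
\]
Put $\bM=\bB^T\bB+k\lambda\bO$. Multiplying by $k$ and using $\bO\one=0$, we get
\[
\bG\bM\Bigl(\hat\gamma^u-\frac{\mu-1}{\mu+1}\,c\one\Bigr)=k\,\bG\bB^T\by .
\]
The vector in parentheses is constant on each block, so it equals $\bG^Tb$ for some $b\in\R^g$. Since $\bG\bM\bG^T$ is positive definite, $b=k(\bG\bM\bG^T)^{-1}\bG\bB^T\by$.
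\end{proof}

\section{Proof of Proposition \ref{p:ssmse}}

Like WFZL, we differentiate at $k=1$. The identity $\bQ\one=\one$ makes the MSE a quadratic in $k$, which removes most of their calculation.

\begin{proof}
If $\bO\beta=0$, then $\bQ\bB\beta=\bB\beta$. So $\bQ$ fixes both $\one$ and $(x_1,\dots,x_n)$. The symmetric matrix $\bR=\bQ-\one\one^T/n$ thus satisfies $\bR\one=0$ and $\bR\ne0$, and $\tr(\bQ^2)-1=\tr(\bR^2)>0$.

The two terms of $\tilde\by_k=\bar y\one+k\bR\by$ are orthogonal. With $\bar f=\one^T\bff/n$, this gives
\[
m(k):=\MSE(\tilde\by_k)=\sigma^2+\|\bff-\bar f\one-k\bR\bff\|^2+k^2\sigma^2\tr(\bR^2).
\]
This is a convex quadratic with $m(1)=\MSE(\bQ\by)$. It takes a smaller value somewhere in $(0,1)$ exactly when $m'(1)>0$. Since $\bff-\bar f\one-\bR\bff=(\bI-\bQ)\bff$ is orthogonal to $\one$,
\[
\tfrac12m'(1)=\sigma^2\{\tr(\bQ^2)-1\}-\bff^T\bQ(\bI-\bQ)\bff ,
\]
which is positive exactly when \eqref{eq:thr} holds.
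\end{proof}

\end{document}
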